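# What a Dual Refresh Buys: Frozen Duals Force Regression, Fresh Duals Run a Simplex Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-guided learning trains a predictor with a loss that splits over the pick-one groups of a decision problem, so that groups interact only through dual prices. Its cheapest variant computes these prices once, from the training labels. We ask which losses of this *frozen* kind lead to optimal decisions when arbitrary computation on the labels is allowed. For a class of problems that includes capacitated matching and a family of 0/1 knapsacks, every smooth, nondegenerate, consistent frozen loss has one form wherever resources are contested: Bregman regression on labels shifted by prices and rescaled by a common weight. Fractional knapsack is an exception, but even there the Dual-Guided Loss with frozen duals is inconsistent at every temperature. Refreshing the duals changes the outcome. With one step-size normalization per group, gradient flow on the same loss acts as a monotone simplex method. It reaches zero regret in finite time, from every initialization and at any fixed temperature, without estimating the mean.

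## 1 Introduction

In predict-then-optimize, a model forecasts the objective of an optimization problem and a solver turns the forecast into a decision. Regression yields optimal decisions if the model can fit the entire conditional mean. Decision-focused learning aims to ask less of the model, and usually pays for this with a solver call at every gradient step.

Rodriguez-Diaz, Bansak and Paulson (2025) reduce this cost with the Dual-Guided Loss (DGL). Prices replace the global constraints, each group makes its own soft choice, and the solver is needed only to refresh the prices. In their experiments, even the variant that never refreshes is competitive. Their guarantees do not cover that variant: they require duals that are optimal for the current prediction, a uniform margin, and a temperature tending to zero. For the loss used in practice they also require a squared-error term, whose tuned weight is zero in 9 of their 16 DGL configurations.

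This raises the question of what refreshing is for. Could enough work on the labels before training produce a groupwise loss that is correct and asks less than regression does? We answer this for smooth, nondegenerate losses, and then analyze the refreshed dynamics.

- **Frozen duals force regression.** Preprocessing can contribute only a price shift and one weight per instance. The model must still learn the conditional mean up to these few parameters (Theorem 1).
- **The case of a single price.** Fractional knapsack admits consistent frozen losses that are not of this form (Proposition 2). DGL without updates is not among them, for any temperature or squared-error weight (Proposition 3).
- **Fresh duals give a simplex method.** Along the refreshed gradient flow, regret never increases and reaches zero in finite time. No margin, annealing or squared-error term is needed (Theorem 2).

## 2 Related Work

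**Losses fixed before training.** Shah et al. (2022) fit a loss to each training instance. Shah et al. (2024) show by example that the resulting weighted squared losses can be inconsistent, and Corro (2023) gives counterexamples for particular separable losses in structured prediction. The closest positive result is due to Wan and Liu (2026), who prove that the solver-free WISE loss $\|y\|\,\|u-y/\|y\|\|^2$ is Fisher consistent. These works examine specific losses. Theorem 1 describes the whole smooth, nondegenerate class, of which WISE is one member.

**Characterizations of consistent losses.** Losses that elicit a mean, or a ratio of means, have Bregman form (Savage, 1971; Fissler and Ziegel, 2016; Nowak-Vila et al., 2019). Those results take the elicited statistic as given. We assume only that the decision is correct for one fixed feasible set, and the main work is to identify the statistic. Ravikumar et al. (2011) characterize consistent ranking losses, for which any order-preserving link is allowed; in our setting the link is forced to be affine. Lemma 1 below is a version of Osband's (1985) principle, and the last step of the proof of Theorem 1 is the classical integration argument.

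**Dual variables in training.** Eilles-Chan Way et al. (2026) scale decision-focused learning by Lagrangian decomposition. Haghi et al. (2026) differentiate through the prices and compare this empirically with alternating updates. We know of no earlier convergence theorem for the DGL dynamics. Squared-error gradient flow moves the prediction along a line, and so follows the parametric simplex path of Gass and Saaty (1955). The DGL flow is nonlinear, and its predictions can diverge. The end of our convergence proof adapts an argument of Agarwal et al. (2021) for softmax policy gradient.

## 3 Problem Description

### 3.1 Learning Task

As is usual in consistency analysis, we fix the features of an instance and treat its prediction $u$ as a free parameter. The label $y\in\mathbb R^N$ has a finitely supported conditional law $P$ with mean $\mu=\mu_P$. For a polytope $X$ of decisions, let
$$F(u)=\arg\max_{x\in X}\langle u,x\rangle,\qquad \mathrm{Reg}_P(u)=\max_{x\in X}\langle\mu,x\rangle-\min_{x\in F(u)}\langle\mu,x\rangle .$$
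Ties count against the learner, as in Elmachtoub and Grigas (2022). Zero regret means $F(u)\subseteq F(\mu)$.

### 3.2 Downstream Problems Considered

The options $1,\dots,N$ are partitioned into at least two groups, each with at least two options. The constraints are
$$x\ge0,\qquad Ax\le b,\qquad \sum_{i\in g}x_i=1\ \text{ for every group }g. \tag{1}$$
The nonempty polytope $X$ is either the set (1) or the convex hull of its 0/1 points.

Adding a constant within a group does not change the decision. We therefore take predictions in $E=\bigoplus_gE_g$, where $E_g$ is the space of sum-zero vectors on $g$. For any vector $y$, we write $y_g\in E_g$ for its centered block. In knapsack problems a group is the pair "take, leave", and we identify a block with the scalar difference between its two entries.

## 4 Frozen and Refreshed Duals

### 4.1 Frozen Losses

Up to normalizing constants, the dual-adjusted DGL of Rodriguez-Diaz et al. is
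$$-\sum_g\big\langle (y-A^\top\lambda)_g,\ \mathrm{softmax}\big((u-A^\top\lambda)_g/\tau\big)\big\rangle+\alpha\sum_g\|u_g-y_g\|^2. \tag{2}$$
The no-update variant sets $\lambda=\lambda(y)$, an optimal dual for the label.

More generally, a **frozen loss** is any function
$$L(u,y)=\sum_g\ell_g(u_g,y)$$
that is $C^2$ in $u$. Each term may depend arbitrarily on the *whole* label. It may thus use optimal decisions, duals, sensitivity ranges, or any number of solver calls made before training. Derivatives are always taken in the prediction.

Let $R_P(u)=\mathbb E_PL(u,y)$. A **stable minimizer** of $R_P$ is a critical point with positive definite Hessian. We call $L$ **consistent** if, for every $P$, every stable minimizer has zero regret. For convex losses this follows from Fisher consistency. For nonconvex losses it says that no such minimizer traps gradient descent at a wrong decision.

Our nondegeneracy condition is that reweighting the data can move the trained prediction in every direction. Formally, $u$ is **regular** if it is a stable minimizer of some $R_P$ such that the gradients $\nabla L(u,y)$, $y\in\operatorname{supp}P$, span $E$. This often holds automatically.

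**Proposition 1.** *Suppose that every $L(\cdot,y)$ has positive definite Hessian everywhere.*

*(a) If each point of an open set minimizes some $R_P$, then all points of that set are regular.*

*(b) If $\dim X=\dim E$, $L$ is consistent, and every $R_P$ attains its minimum, then all predictions near $0$ are regular.*

### 4.2 Characterizing Consistency

Fix a set $J$ of global constraints, which represent the contested resources. Let $\Lambda\subseteq E$ be the space of centered price vectors $A_J^\top\lambda$, and let $\Lambda_+$ consist of those with $\lambda>0$. The orthogonal complement of $\Lambda$ in $E$ is $D=\{d\in E:A_Jd=0\}$. For options $i,j$ in different groups, put
$$X_{ij}=\{x\in X: x_i=x_j=1,\ A_Jx=b_J\}.$$
The *price differences* of a group $g$ are the functionals $\pi\mapsto\pi_i-\pi_{i'}$ on $\Lambda$, for distinct $i,i'\in g$. We use three assumptions.

**A1. No pivotal pair.** Every $X_{ij}$ is nonempty, and the differences of its points span all $d\in D$ that vanish on the groups of $i$ and $j$.

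**A2. Prices can tie any group.** For every $g$, the map $\pi\mapsto\pi_g$ sends $\Lambda$ onto $E_g$.

**A3. Linked prices.** We have $\dim\Lambda\ge2$. After deleting any one group, there is no splitting $\Lambda^*=W_1\oplus W_2$ into nonzero subspaces with all remaining price differences in $W_1\cup W_2$.

Appendix A verifies these assumptions for matching with three or more locations. All proofs are in the appendices.

**Theorem 1.** *Assume A1–A3, or let $X$ be a 0/1 knapsack polytope as in Appendix A.2. Let $L$ be a consistent frozen loss. Let $O\subseteq\Lambda_+$ be a nonempty convex set of regular predictions that is open in $\Lambda$, and put $O_g=\{\pi_g:\pi\in O\}$.*

*Then there are maps $\omega:\mathbb R^N\to\mathbb R$ and $p:\mathbb R^N\to\Lambda$, and $C^3$ functions $\phi_g$ on $O_g$ with positive definite Hessians, such that*
$$\ell_g(v,y)=\omega(y)\big[\langle\nabla\phi_g(v),v\rangle-\phi_g(v)\big]-\big\langle\nabla\phi_g(v),\,y_g-p_g(y)\big\rangle \tag{3}$$
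*for all $g$, all $v\in O_g$ and all labels $y$, up to terms independent of $v$.*

*Conversely, a loss that has the form (3) on all of $E$ is consistent if $p=0$, or if $A_Jx=b_J$ throughout $X$.*

When $\omega(y)>0$ and the target $(y_g-p_g(y))/\omega(y)$ lies in $O_g$, (3) is $\omega(y)$ times the Bregman divergence from this target to $v$, up to a constant. In all cases, a stable minimizer in $\prod_gO_g$ satisfies
$$u_g=\frac{\mu_g-\mathbb E_P\,p_g}{\mathbb E_P\,\omega}.$$
The prediction therefore determines the centered mean up to $\dim\Lambda+1$ numbers, however many groups there are. The functions $\phi_g$ do not depend on the label, so the loss cannot move its curvature to the decision boundary of each training example.

For matching with exactly filled capacities, $\Lambda_+=\Lambda$. Among losses that are regular at all price vectors, (3) is then a global necessary and sufficient condition for consistency. Two consequences hold in this setting.

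First, suppose that a consistent $L(\cdot,y)$ has positive definite Hessian and is minimized at the centered label. Proposition 1(a) applies, and (3) gives $(\omega(y)-1)y_g+p_g(y)=0$ for all $g$. Thus $\omega(y)=1$ and $p(y)=0$, unless the centered label lies in $\Lambda$. Outside this null set, the loss is an ordinary Bregman divergence and preprocessing contributes nothing.

Second, hindsight duals can be used consistently. Take $\omega=1$, $p_g(y)=(A^\top\lambda(y))_g$ and $\phi_g(v)=\tau\log\sum_ie^{v_i/\tau}$. With $z=\mathrm{softmax}(v/\tau)$, this gives
$$\ell_g(v,y)=-\big\langle (y-A^\top\lambda(y))_g,z\big\rangle+\tau\sum_{i\in g}z_i\log z_i .$$
Removing the price from the softmax and adding an entropy term thus repairs no-update DGL, by turning it into a regression.

### 4.3 The Case of a Single Price

The requirement $\dim\Lambda\ge2$ cannot be dropped from A3.

**Proposition 2.** *Let $X=\{x\in[0,1]^n:\sum_ga_gx_g\le b\}$ with $a_g,b>0$. Let $q(t,y)$ be $C^1$ and strictly increasing in $t$, with $q(0,y)=0$. Then the frozen loss defined by $\partial_v\ell_g(v,y)=a_g\,q(v/a_g,y)-y_g$ is consistent.*

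For example, with $\sigma$ the logistic function, take
$$q(t,y)=t+\sigma\big((t-\lambda(y))/\tau\big)-\sigma\big(-\lambda(y)/\tau\big).$$
This loss does concentrate its curvature at the hindsight price. It is regular near $0$ by Proposition 1(b). It is not of the form (3), under which the functions $\partial_v\ell_g(\cdot,y)$ would span at most two dimensions.

No-update DGL fails even in this more permissive setting.

**Proposition 3.** *Consider choosing at most two of four items. For every $\tau>0$ and $\alpha\ge0$, there is a law $P$ on three labels, each with a unique dual, with the following property. The risk of (2) with $\lambda=\lambda(y)$ attains its minimum, and every global minimizer $u$ has $F(u)\cap F(\mu_P)=\emptyset$.*

### 4.4 Learning with Refreshed Duals

Now let $X$ be any nonempty polytope of the form (1). We make none of the assumptions A1–A3.

To select among optimal duals, we use the perturbation rule of Charnes (1952). Let $\lambda(u)$ be the unique optimal dual for the right-hand side $b^\varepsilon=b+(\varepsilon,\varepsilon^2,\dots)$, with $\varepsilon>0$ sufficiently small. It is also an optimal dual for $b$. Put
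$$h=u-A^\top\lambda(u),\qquad m=\mu-A^\top\lambda(u),\qquad z_i=\frac{e^{h_i/\tau}}{\sum_{l\in g}e^{h_l/\tau}}\quad(i\in g).$$
We follow the negative gradient of the expected loss (2) with $\alpha=0$, without differentiating through $\lambda$:
$$\dot u_i=\kappa_g\,z_i\Big(m_i-\sum_{l\in g}z_lm_l\Big),\qquad \kappa_g=\frac1{\max_{l\in g}z_l}. \tag{4}$$
The step-size factor $\kappa_g\in[1,|g|]$ is our only change to the DGL gradient. In two-option groups one may use $\kappa_g=2$ instead, so for knapsack-type relaxations the result covers plain gradient flow.

**Theorem 2.** *For every $\mu$, every $\tau>0$ and every initial prediction, the solution of (4) has the following properties.*

*(a) The value $\langle\mu,\cdot\rangle$ is constant on $F(u(t))$ except at finitely many times, and it does not change between these times. At each of them, the decision passes from the worst points of the face $F(u(t))$ to its best points. In particular, $\mathrm{Reg}_P(u(t))$ is nonincreasing.*

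*(b) $\mathrm{Reg}_P(u(t))=0$ for all sufficiently large $t$, and $\lambda(u(t))$ converges exponentially to an optimal dual $\nu$ for $\mu$.*

*(c) If a two-option group strictly prefers one option under $\mu-A^\top\nu$, then the predicted advantage of that option is $\tau\log t+O(1)$.*

When the face in (a) is an edge, the jump is an improving simplex step. Part (c) shows that the flow does not estimate the mean: to leading order, such a group records which option is better and nothing about the size of the advantage.

The conclusion extends to frequent periodic refreshes when $F(\mu)$ is a single vertex. The zero-regret predictions then form an open set, which the flow enters in finite time. Steps of size $\eta$, with a refresh every $U$ steps, track this locally Lipschitz flow on bounded intervals as $\eta U\to0$. They therefore reach zero regret once $\eta U$ is small enough.

## 5 Discussion

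The two theorems separate two uses of dual variables. In a smooth, regular and consistent groupwise loss, prices computed from labels can only recenter and reweight a regression. Prices computed from the current prediction let a groupwise update find the optimal decision without regression.

Both results have limits. Theorem 1 does not cover nonsmooth losses or losses without stable minimizers, and it constrains a loss only on contested predictions. Theorem 2 treats predictions as free parameters, gives no bound on the hitting time, and applies to an integer program only when its relaxation is integral. We do not know whether the factor $\kappa_g$ is necessary for convergence in groups with three or more options.

## Appendix A. Problem Formulations

### A.1 Assignment Problem

Assign $n$ individuals to at least three locations with integer capacities $b_j\ge3$. If $\sum_jb_j=n$, let $J$ contain all locations. If there is spare capacity, let $J$ omit one location, and suppose that $n-\sum_{j\in J}b_j\ge3$. In both cases, $A_Jx=b_J$ prescribes a load of at least three at every location.

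Fix the choices of two individuals, and assign all others fractionally, in proportion to the remaining loads. This point of $X_{ij}$ is positive on every other group. It can therefore be moved along any $d\in D$ that vanishes on the two fixed groups, which proves A1.

Next, $\Lambda=\{(v,\dots,v):\sum_jv_j=0\}=\Lambda_+$, which gives A2.

For A3, consider the price differences $v_i-v_j$, $v_j-v_l$ and $v_i-v_l$ of three distinct locations. Two of them lie in the same summand of a splitting, so the third does too. These triangles connect all pairs of locations. Hence one summand contains every price difference and equals $\Lambda^*$.

### A.2 Weighted Knapsack Problem

Let $X$ be the convex hull of the feasible packings, with weights $a_g\in\{3,5,7\}$ as in the benchmark used by Rodriguez-Diaz et al. Let $J$ be the capacity constraint. We assume that, after any two items are fixed in or out, some packing fills the capacity exactly while taking at least three and leaving at least three of the other items of each weight.

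Swaps of equal-weight items then span the sum-zero vectors within each weight class. The exchanges $3+7\leftrightarrow5+5$ and $3+3+3+5\leftrightarrow7+7$ supply the two remaining dimensions. So A1 holds, and A2 is immediate. Here $\dim\Lambda=1$, and Step 3′ below replaces the use of A3.

## Appendix B. Proof of Theorem 1

Throughout, $L$ is consistent. A vector is *parallel* to a face if it is a linear combination of differences of points of that face. A law $P$ that establishes regularity of $u$ is a *witness* for $u$.

Let $S_g(v)$ be the space of functions $y\mapsto\langle c,\nabla\ell_g(v,y)\rangle$ with $c\in E_g$. At a regular $u$, the spanning condition implies that the sum of the spaces $S_g(u_g)$ is direct.

**Lemma 1.** *The regular predictions form an open set, and nearby points have nearby witnesses with the same support. If $u$ is regular and $d$ is parallel to $F(u)$, there is a unique $c(u,d)\in E$ with*
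$$\langle d,y\rangle=\langle c(u,d),\nabla L(u,y)\rangle\quad\text{for all }y. \tag{5}$$
*It is linear in $d$, and locally it is the restriction of a $C^1$ function of $u$.*

*Proof.* Let $P$ be a witness. Choose labels $y^k$ in its support whose gradients at $u$ form a basis of $E$. Their gradients still form a basis at each nearby $u'$. A small change in their weights therefore cancels $\nabla R_P(u')$, and the Hessian stays positive definite. This proves the first claim.

Define $c(u',d)$ by imposing (5) on the labels $y^k$. By Cramer's rule it is linear in $d$ and $C^1$ in $u'$.

For any label $y$, write $\nabla L(u,y)=\sum_k\xi_k\nabla L(u,y^k)$. Add mass $\epsilon$ at $y$, remove mass $\epsilon\xi_k$ at each $y^k$, and renormalize. For small $\epsilon>0$ this gives a law for which $u$ is still a stable minimizer. By consistency, $d$ is orthogonal to the means of both laws. Hence $\langle d,y\rangle=\sum_k\xi_k\langle d,y^k\rangle$, which is (5). ∎

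**Lemma 2.** *Let $u$ be regular and $\eta\in E_g$, and let $d$ be parallel to $F(u+t\eta)$ for all small $t\ge0$. Write $c=c(u,d)$, and let $\dot c$ be the derivative of $c(u+t\eta,d)$ at $t=0^+$. Then*
$$\langle c_g,\nabla^2\ell_g(u_g,y)\eta\rangle=-\sum_f\langle\dot c_f,\nabla\ell_f(u_f,y)\rangle\quad\text{for all }y. \tag{6}$$
*If the hypothesis holds for every $\eta\in E_g$, then $c_g=0$.*

*Proof.* Differentiating (5) gives (6). Under a witness $P$, the right side of (6) has mean zero. So $\langle c_g,H_g\eta\rangle=0$, where $H_g=\mathbb E_P\nabla^2\ell_g(u_g,y)$ is invertible. ∎

**Lemma 3.** *Assume A1. Let $\pi\in\Lambda_+$, and let $g\ne f$ be groups.*

*(i) For every $\delta\in E_g$, some $d\in D$ has $d_g=\delta$ and $d_f=0$.*

*(ii) Let $\eta\in E_g\oplus E_f$. If $i$ maximizes $\eta_g$ and $j$ maximizes $\eta_f$, then $X_{ij}\subseteq F(\pi+\eta)$. Every $d\in D$ with $d_f=0$ and with $d_g$ supported on the maximizers of $\eta_g$ is parallel to $F(\pi+\eta)$.*

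*Proof.* Fix $j\in f$ and choose $x^i\in X_{ij}$ for each $i\in g$. Then $d=\sum_{i\in g}\delta_ix^i$ proves (i).

For (ii), write $\pi$ as the centered vector $A_J^\top\lambda$ with $\lambda>0$. On $X$, the objective equals $\lambda^\top A_Jx+\langle\eta,x\rangle$ up to a constant. This is at most $\lambda^\top b_J+\max\eta_g+\max\eta_f$, with equality on the stated sets $X_{ij}$. Now take $j$ to be a maximizer of $\eta_f$. The vector $\sum_{i\in g}d_ix^i$ is parallel to the optimal face. Its difference from $d$ lies in $D$ and vanishes on $g$ and $f$, so by A1 it is parallel to that face as well. ∎

**Proof of Theorem 1.**

**Step 1. Extract an implicit price.** Let $\pi\in O$. By Lemma 3, every $d\in D$ is parallel to $F(\pi)$. If $d_f=0$, then $d$ remains parallel under every perturbation of group $f$, and Lemma 2 gives $c_f(\pi,d)=0$. Thus $c_g(\pi,d)$ depends only on $d_g$. By Lemma 3(i), we may write
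$$c_g(\pi,d)=C_g(\pi)\,d_g$$
for a linear map $C_g(\pi)$ on $E_g$ that is $C^1$ in $\pi$. Define
$$q_g(\pi,y)=y_g-C_g(\pi)^\top\nabla\ell_g(\pi_g,y). \tag{7}$$
By (5), $q(\pi,y)$ is orthogonal to $D$. So for each label, $q(\cdot,y)$ is a $C^1$ map from $O$ to $\Lambda$. We will show that its derivative $q'(\pi,y):\Lambda\to\Lambda$ is a multiple of the identity that does not depend on $\pi$.

**Step 2. Locate the cross derivatives.** Fix $\pi$ and abbreviate $S_g=S_g(\pi_g)$. Let $\delta=e_i-e_{i'}$ for distinct $i,i'\in g$, and let $\xi\in\Lambda$ satisfy $\langle\delta,\xi\rangle=0$. We claim that
$$\langle\delta,q'(\pi,\cdot)\xi\rangle\in S_g. \tag{8}$$
Differentiate (7) along $\xi$. The term in which $C_g$ is differentiated lies in $S_g$. It remains to show that
$$\psi=\langle C_g\delta,\nabla^2\ell_g(\pi_g,\cdot)\eta\rangle$$
lies in $S_g$ whenever $\eta\in E_g$ has $\eta_i=\eta_{i'}$. By linearity we may assume $\eta_i=\eta_{i'}=\max\eta$, since such vectors span this subspace.

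Fix $f\ne g$, and choose $d\in D$ with $d_g=\delta$ and $d_f=0$. By Lemma 3, $d$ is parallel to $F(\pi+t\eta+\eta')$ for all $t\ge0$ and $\eta'\in E_f$. Applying Lemma 2 to group $f$ at the regular point $\pi+t\eta$ gives $c_f(\pi+t\eta,d)=0$ for all small $t\geq 0$. So $\dot c_f=0$ in (6), and $\psi\in\bigoplus_{g'\ne f}S_{g'}$. This holds for every $f\ne g$, and the sum is direct. Hence $\psi\in S_g$.

**Step 3. Show that the implicit price is affine.** Assume A3, and fix a group $f$. On the space of linear maps $B:\Lambda\to\Lambda$, consider the functionals $B\mapsto\langle\delta,B\xi\rangle$, with $(\delta,\xi)$ as in Step 2 and $g\ne f$.

If all of them vanish at $B$, then every price difference outside $f$ is an eigenvector of $B^*$. By A3 these differences span $\Lambda^*$, so $B^*$ is diagonalizable. Two distinct eigenvalues would give a splitting forbidden by A3. Thus $B$ is a multiple of the identity. Consequently, these functionals span all linear functionals $\Theta$ with $\Theta(I)=0$.

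By (8), $\Theta(q'(\pi,\cdot))\in\bigoplus_{g\ne f}S_g$ for each such $\Theta$. This holds for every $f$, so $\Theta(q'(\pi,\cdot))=0$. Therefore $q'(\pi,y)=\omega(\pi,y)I$.

Take linear coordinates on a small box in $O$. The $k$th coordinate of $q$ depends only on the $k$th coordinate of $\pi$, and hence so does its derivative $\omega$. Since there are at least two coordinates, $\omega$ is locally constant in $\pi$. As $O$ is connected,
$$q(\pi,y)=\omega(y)\pi+p(y),\qquad p(y)\in\Lambda. \tag{9}$$

**Step 3′. Prove (9) for the 0/1 knapsack.** Here the price vectors are $(ta_g)_g$ with $t>0$. Write $q_g=a_gQ(t,y)$. By (7), the function $y_g-a_gQ(t,y)$ of $y$ belongs to $S_g(ta_g)$.

Let $T$ be a set of four items with weights $3,7,5,5$. By the assumption in Appendix A.2, after permuting items of equal weight, some packing of the other items has weight $b-10$. Predict $ta_g+\epsilon$ for the items in this packing and $ta_g-\epsilon$ for the remaining items outside $T$. Give the items of $T$ the value-to-weight ratios $t+7s,\ t-3s,\ t,\ t$.

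For $|s|\ll\epsilon\ll1$, locally uniformly in $t$, this prediction is regular and has exactly two optimal packings. They complete the fixed packing with $\{3,7\}$ or with $\{5,5\}$. Both remain optimal under a small perturbation of any item outside $T$. By Lemmas 1 and 2, their difference $d$ satisfies $\langle d,\cdot\rangle\in\bigoplus_{g\in T}S_g(u_g)$. Hence the function
$$3Q(t+7s,\cdot)+7Q(t-3s,\cdot)-10Q(t,\cdot)$$
lies in this space too.

The same holds for a disjoint set $T'$ with the same weights. The two spaces intersect trivially, because the prediction that perturbs both $T$ and $T'$ is regular. So the displayed function is zero. Differentiating in $s$ gives $\partial_tQ(t+7s,y)=\partial_tQ(t-3s,y)$. Thus $\partial_tQ$ is locally constant, and (9) follows.

**Step 4. Solve for the gradient.** Put $\zeta_g(v,y)=\omega(y)v+p_g(y)-y_g$. By (7) and (9),
$$C_g(\pi)^\top\nabla\ell_g(\pi_g,y)=-\zeta_g(\pi_g,y).$$
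Differentiate in $\pi$ and average under a witness $P$. By A2,
$$C_g^\top H_g=-\bar\omega I,\qquad\bar\omega=\mathbb E_P\,\omega.$$
If $\bar\omega=0$, then every $C_g$ vanishes, which contradicts (5) for a nonzero $d\in D$. Therefore
$$\nabla\ell_g(v,y)=K_g(v)\,\zeta_g(v,y)\qquad(v\in O_g), \tag{10}$$
where $K_g=H_g/\bar\omega$ is symmetric and invertible. The gradients span $E_g$, so the vectors $\zeta_g(v,y)$ do as well. Hence (10) determines $K_g$ as a $C^1$ function of $v$ alone.

To find the sign of $\bar\omega$, let $u=\pi+\eta$ for a small nonzero $\eta\in E_g$, with a witness $P'$ near $P$. By (10), the centered mean of $P'$ is $\mathbb E_{P'}p+(\mathbb E_{P'}\omega)u$. Let $i$ maximize and $i'$ minimize $\eta$. For any $j\notin g$, take $x\in X_{ij}\subseteq F(u)$ and $x'\in X_{i'j}$. Since $x-x'\in D$, consistency gives
$$0\le\langle\mu_{P'},x-x'\rangle=(\mathbb E_{P'}\omega)(\eta_i-\eta_{i'}).$$
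Letting $\eta\to0$ shows that $\bar\omega\ge0$. So $K_g$ is positive definite.

**Step 5. Integrate.** Use orthonormal coordinates on $E_g$, and drop the index $g$. By (10), symmetry of the Hessian of $\ell$ gives $\sum_k(\partial_jK_{ik}-\partial_iK_{jk})\zeta_k=0$. The vectors $\zeta$ span, so $\partial_jK_{ik}=\partial_iK_{jk}$. Since $K$ is symmetric and $O_g$ is open and convex, two applications of the Poincaré lemma give $K=\nabla^2\phi_g$. The right side of (3) has gradient (10), which proves (3).

**Step 6. Prove the converse.** At a critical point of the risk of (3), we have $\mu_g=(\mathbb E_P\omega)u_g+\mathbb E_Pp_g$, and the Hessian blocks are $(\mathbb E_P\omega)\nabla^2\phi_g$. Stability forces $\mathbb E_P\omega>0$. Under either stated condition, $\langle\mathbb E_Pp,\cdot\rangle$ is constant on $X$. Hence $F(u)=F(\mu)$. ∎

## Appendix C. Proofs of the Propositions

**Proof of Proposition 1.** (a) Let $u$ lie in the open set and let $c\ne0$. For small $t>0$, the point $u+tc$ minimizes some $R_{P'}$, and strict convexity gives $\langle c,\nabla R_{P'}(u)\rangle<0$. So the gradients $\nabla L(u,y)$ lie in no closed half-space through the origin. The origin is therefore interior to their convex hull, and is a positive combination of finitely many of them that span $E$. The normalized weights form a witness.

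(b) Let $P$ be uniform on a basis of $E$ and its negatives, and let $u$ minimize $R_P$. For each vertex $x$ of $X$, arbitrarily small reweightings $P'$ have $F(\mu_{P'})=\{x\}$. Their minimizers select $x$, and they tend to $u$ by the implicit function theorem. Hence $F(u)=X$, and $u=0$.

Any linear relation among the gradients $\nabla L(0,y)$, $y\in\operatorname{supp}P$, gives a small reweighting that is still minimized at $0$. Its mean is zero by consistency, so the labels obey the same relation. The gradients thus have rank $\dim E$, and $0$ is regular. Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** At a critical point, $\bar q(u_g/a_g)=\mu_g/a_g$, where $\bar q=\mathbb E_Pq(\cdot,y)$ is strictly increasing and vanishes at $0$. The predicted and true ratios therefore have the same order and the same signs. These determine the optimal face of a fractional knapsack. ∎

**Proof of Proposition 3.** Let $e=(1,0,0,-1)$. For $\lambda>0$, the label $\lambda\mathbf 1+\beta e$ has the unique dual $\lambda$, because its two middle values tie. Let $(\lambda,\beta)$ equal $(3,1)$ with probability $1/2$, and equal each of $(2,-1-\epsilon)$ and $(4,-1-\epsilon)$ with probability $1/4$. Then $\mu=3\cdot\mathbf 1-\epsilon e/2$. For small $\epsilon>0$, every optimal decision takes item 4 and rejects item 1.

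Put $s=u_1-3$ and $T(s)=\tanh(s/2\tau)$. Absorb the normalization of the squared error into $\alpha$. Up to a constant, the risk of item 1 is
$$G(s)+\alpha s^2+\frac\epsilon8\big[T(s+1)+T(s-1)\big]+\alpha\epsilon s,$$
where
$$G(s)=\frac{T(s+1)+T(s-1)-2T(s)}8=\frac{\sinh(s/\tau)}4\left[\frac1{\cosh(s/\tau)+\cosh(1/\tau)}-\frac1{\cosh(s/\tau)+1}\right].$$
Thus $G\ge0$ on $s\le0$, $G'(0)<0$, and $G$ vanishes at infinity.

For $\epsilon=0$, the risk is negative at some $s>0$. For $\epsilon>0$, it is at least $-(\epsilon+\alpha\epsilon^2)/4$ on $s\le0$, and it is positive for all large $s$. So for small $\epsilon$ the minimum is attained, and only at points $s>0$.

The risk of item 4 is the mirror image of that of item 1. Items 2 and 3 carry only the squared-error term. Hence a global minimizer exists, and every global minimizer has $u_1>3>u_4$. No decision that is optimal for such a prediction takes item 4 and rejects item 1. ∎

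## Appendix D. Proof of Theorem 2

**Step 1. Define the dual selection.** Add slack variables to the global constraints. For a basis $B$ and an objective $c$, the simplex multipliers are the unique $(\lambda,\beta)$ such that $c_i=(A^\top\lambda)_i+\beta_{g(i)}$ for each basic option $i$, and $\lambda_j=0$ for each basic slack $j$. Here $g(i)$ is the group of $i$. Write $\lambda=T_Bc$. The linear map $T_B$ reads only the basic options and annihilates groupwise constants.

A basic variable has value $\rho^\top b^\varepsilon+\gamma^\top\mathbf 1$, where $(\rho,\gamma)$ is a row of the inverse basis matrix. If $\rho\ne0$, this is a nonconstant polynomial in $\varepsilon$. If $\rho=0$, then $\gamma$ is a nonzero 0/1 vector, because every group has a basic option. So for small $\varepsilon$ the perturbed program is nondegenerate, and each of its feasible bases is also feasible for $b$.

Its dual $\lambda(u)$ is therefore unique, and it is optimal for both programs. It equals $T_Bu$ on each of finitely many closed cones, so it is Lipschitz. The vector field in (4) is thus locally Lipschitz with linear growth, and it has a unique global $C^1$ solution.

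**Step 2. Prove monotonicity.** If $i$ maximizes $h$ within $g$, then $\kappa_gz_i=1$. Hence there are scalars $\gamma_g(t)$ with
$$\dot u_i=\mu_i-(A^\top\lambda)_i+\gamma_g\quad\text{for every maximizer }i\text{ of }h\text{ in }g. \tag{11}$$
This also holds for two-option groups with $\kappa_g=2$. At a tie $z_i=1/2$, and otherwise there is only one maximizer.

Let $x,x'\in F(u(t))$. By complementary slackness, both are supported on maximizers of $h$, and $\lambda^\top Ax=\lambda^\top Ax'$. By (11), $\langle\dot u,x-x'\rangle=\langle\mu,x-x'\rangle$, so
$$\langle u(t+s),x-x'\rangle=s\,\langle\mu,x-x'\rangle+o(s).$$
For small $|s|$ we also have $F(u(t+s))\subseteq F(u(t))$. Apply the display to the finitely many vertices of $F(u(t))$. For small $s>0$, the face $F(u(t+s))$ consists of maximizers of $\langle\mu,\cdot\rangle$ on $F(u(t))$. For small $s<0$, it consists of minimizers.

The times at which $\langle\mu,\cdot\rangle$ is nonconstant on $F(u(t))$ therefore have no accumulation point. The value is constant between them and increases strictly across each one. There are finitely many vertices, so there are finitely many such times. This proves (a). The same argument applies to the perturbed polytope.

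**Step 3. Show that the prices converge.** Consider times after the last jump for either polytope. All optimal vertices of the perturbed program then have the same true value. A nondegenerate pivot that preserves this value has zero reduced cost under $\mu$, so it preserves the multipliers of $\mu$.

The graph of a face is connected, and optimal faces at nearby times are contained in the current one. Hence all optimal bases, at all these times, give $\mu$ the same multipliers $(\nu,\beta)$. Define the constant reduced costs
$$r_i=\mu_i-(A^\top\nu)_i-\beta_{g(i)}.$$
At every such time, each group has a basic option $i$, which maximizes $h$ and has $r_i=0$.

Let $t$ be a point of differentiability of $\lambda(u(t))$. Some basis $B$ is optimal at $t$ and along a sequence of other times tending to $t$. By (11),
$$\dot\lambda=T_B\dot u=T_B\mu-T_BA^\top\lambda=\nu-\lambda.$$
So $\lambda-\nu$ and $\dot\lambda$ are $O(e^{-t})$. In particular, $\nu\ge0$.

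**Step 4. Show that the limit is dual feasible.** Fix a group, drop its index, and put $\bar r=\sum_lz_lr_l$. By Step 3,
$$\dot h_l=\kappa z_l(r_l-\bar r)+O(e^{-t}). \tag{12}$$
A basic option has $r_i=0$ and $z_i\ge1/|g|$. Since $\kappa\ge1$,
$$\tau\,\dot{\bar r}=\sum_lz_l(r_l-\bar r)\dot h_l\ \ge\ \frac{\bar r^2}{|g|^2}-O(e^{-t}).$$
As $\bar r$ is bounded, it converges, and its limit is $0$.

Suppose that $r_j>0$ for some option $j$. By (12), eventually $\dot h_j\ge r_jz_j/2-O(e^{-t})$, so $h_j$ is bounded below. Similarly, if $r_l<0$, then eventually $\dot h_l\le r_lz_l/2+O(e^{-t})$. For such an option, either $z_l$ is integrable in time, or $h_l\to-\infty$ and hence $z_l/z_j\to0$. In $\bar r$, the term $r_jz_j$ eventually outweighs all terms of the second kind. So $\max(-\bar r,0)$ is integrable.

Let $h^*=\max_lh_l$. At almost every time, its derivative equals that of a basic option $i$:
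$$\dot h^*=-\kappa z_i\bar r+O(e^{-t})\le2\max(-\bar r,0)+O(e^{-t}).$$
Thus $h^*$ is bounded above, and $z_j\ge e^{(h_j-h^*)/\tau}/|g|$ is bounded away from zero. Then $h_j\to+\infty$, which contradicts $h_j\le h^*$. We conclude that $r\le0$.

**Step 5. Conclude.** The pair $(\nu,\beta)$ is dual feasible for $\mu$. Each current optimal basis is therefore optimal for both $u(t)$ and $\mu$ in the unperturbed program, and $\nu$ is an optimal dual for $\mu$. So $F(u(t))$ meets $F(\mu)$. The true value is constant on $F(u(t))$, so $F(u(t))\subseteq F(\mu)$. This proves (b).

For (c), the group has reduced costs $(0,-\rho)$ with $\rho>0$, and its first option is basic. Let $\Delta=h_1-h_2\ge0$. By (12),
$$\dot\Delta=2\kappa\rho z_1z_2+O(e^{-t}),\qquad \tfrac14e^{-\Delta/\tau}\le z_1z_2\le e^{-\Delta/\tau}.$$
Subtract the bounded integral of the error term from $\Delta$, and call the result $\tilde\Delta$. The derivative of $e^{\tilde\Delta/\tau}$ lies between two positive constants, so $\Delta=\tau\log t+O(1)$. Since $\lambda$ is bounded, the same holds for $u_1-u_2$. ∎
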